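# Prescribed-Time Extremum Seeking with Optimal Terminal Cost: A Lie-Algebraic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a controller that measures only the cost of an unknown plant can approach, at a prescribed time and in a single run, the least cost reachable with a complete model. The plant is smooth and control-affine, its inputs have no amplitude bound, and its input vector fields generate a distribution $\mathcal G$ of constant codimension $d$. The cost is radially unbounded. Its only critical point is a nondegenerate minimum at an equilibrium, and its critical points along the leaves of $\mathcal G$ are nondegenerate minima. A ceiling may be imposed on the transient cost.

We show that model-based performance can be matched to every accuracy, for all such costs, initial states, ceilings and deadlines, if and only if $d\le1$ or the drift preserves $\mathcal G$. One dual-mode design with semi-global tuning achieves this, without controllability or minimum-phase assumptions. Two worst-case rates are also determined, for drifts with a bounded Lipschitz constant and a fixed margin on the ceiling. For $d=1$ and $n$ states, measurement errors of size $\nu$ cause a loss of order $\nu^{1/(n+1)}$. For $d\ge2$, if the plant can be reset, a loss of $\delta$ requires $\exp(\Theta(\delta^{-1}\log\delta^{-1}))$ runs.

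## 1. Introduction

Extremum seeking control (ESC) minimizes a measured cost without a model of the process. Its classical stability theory keeps the search slower than the plant (Krstić and Wang, 2000; Tan et al., 2006). Much later work aims at faster transients. Scheinker and Krstić (2013) use high-frequency dither to stabilize unknown plants, and Wang et al. (2026) use it for output tracking. The dual-mode design of Guay and Dochain (2017) feeds back an estimate of the Lie derivative $L_gh$ through proportional and integral terms.

A stronger requirement is convergence by a deadline. For static maps, Poveda and Krstić (2021) obtain practical convergence in a fixed time, and Yilmaz et al. (2024) obtain exact local convergence at a prescribed time. Waterman, Dochain and Guay (2024) pose the prescribed-time problem for an unknown dynamical plant and combine the dual-mode design with a timescale transformation.

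Plant dynamics can put the optimum out of reach. In the first example of Waterman et al., no input reaches the optimum in finite time (Section 6). Their hypotheses avoid this difficulty by implicitly restricting the plant to one state (Remark 1). For a general plant, the natural benchmark is the least cost that any input can produce at the deadline. The question is whether ESC can attain it.

Some fed-batch reactors with known structure can be operated almost time-optimally despite uncertain kinetics (Moreno et al., 2006). For general unknown dynamics with a measured state, Ornik et al. (2017) regard optimality in a single run as unlikely and optimize the instantaneous motion instead. Vinod et al. (2022) bound the regret of one-step rules. We are not aware of an earlier criterion for when model-free control attains the finite-horizon optimum.

This paper gives such a criterion for smooth control-affine plants with unconstrained inputs, under Assumptions 1 and 2 below. Let $f$ be the drift, and let $d$ be the codimension of the distribution $\mathcal G$ generated by the input vector fields and their brackets. The criterion is

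$$
d\le 1\qquad\text{or}\qquad [f,\mathcal G]\subset\mathcal G. \tag{C}
$$

- If (C) holds, an explicit controller attains the optimal terminal cost to any accuracy, in one run and from cost samples alone (Theorem 1).
- If (C) fails, then for some initial state, some finite ceiling and every short deadline, two smooth costs defeat every controller. Knowing the dynamics and measuring the state do not help (Theorem 2).
- For $d\ge2$, learning from repeated runs with cost measurements can be essentially as hard as exhaustive search, even with a known quadratic cost (Theorem 3).
- For $d=1$, the noise exponent of the controller is optimal over drifts with a bounded Lipschitz constant (Theorem 4).

Several ingredients are borrowed. Reduction modulo fast motions is standard in impulsive control (Bressan and Rampazzo, 1994), and sampled-data ESC was developed by Teel and Popović (2001). Our second mode adapts successive elimination (Even-Dar et al., 2006). Its restarts and the noise lower bound follow the pattern of nonstationary bandits (Besbes et al., 2014). The lower bound on runs is a smooth version of the combination-lock constructions for partially observed decision processes (Krishnamurthy et al., 2016).

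Section 2 states the problem. Sections 3 and 4 construct and analyze the controller, and Section 5 proves the converse results. Section 6 treats examples and Section 7 concludes.

## 2. Problem Formulation

The plant is

$$
\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad y=h(x),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}
$$

where $f$, $g_i$ and $h$ are $C^\infty$ and unknown, and only $y$ is measured. Given a deadline $T>0$, we allow every input that is locally integrable on $[0,T)$ and whose trajectory extends continuously to $[0,T]$. Let $\mathcal G(x)$ be the span at $x$ of the $g_i$ and their iterated Lie brackets.

**Assumption 1.** The cost $h$ is radially unbounded and has exactly one critical point $x^*$, where its Hessian is positive definite. Moreover, $f(x^*)+\sum_i g_i(x^*)u_i^*=0$ for some $u^*$.

**Assumption 2.** The distribution $\mathcal G$ has constant dimension $q\ge1$. On each leaf (maximal connected integral manifold) of $\mathcal G$, every critical point of the restriction of $h$ is a nondegenerate local minimum.

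We call $h$ *admissible* for $(f,g)$ when both assumptions hold. We write $h^*=h(x^*)$ and $d=n-q$.

**Remark 1.** For one input, Assumption 2 says that $L_g^2h>0$ wherever $L_gh=0$. Waterman et al. (2024) assume both $L_g^2h>0$ and $|L_gh|^2\ge\beta_1(h-h^*)$ with $\beta_1>0$. The first condition makes $\{L_gh=0\}$ a hypersurface through $x^*$, so the second can hold only if $n=1$. We do not use the second condition.

The assumptions split the state globally into a fast part and a slow part. Put $Z=\{x:Dh(x)\mathcal G(x)=0\}$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(i) The set $Z$ is a closed connected submanifold of dimension $d$. Each leaf meets $Z$ in exactly one point, which minimizes $h$ on that leaf. The resulting map $\zeta:\mathbb R^n\to Z$ is a smooth submersion whose fibres are the leaves.*

*(ii) If $z\in Z$ and $h(z)<c<\infty$, then $\{\zeta=z,\ h<c\}$ is connected and is dense in $\{\zeta=z,\ h\le c\}$.*

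*(iii) For each compact set $\Omega$ there are $C,\delta_0>0$ with the following property. If $\bar x\in\Omega$, $z\in Z$ and $|z-\zeta(\bar x)|\le\delta_0$, then the leaf of $z$ contains a point within $C|z-\zeta(\bar x)|$ of $\bar x$.*

*Proof.* Near a point of $Z$, choose coordinates $(\xi,\eta)$ in which $\mathcal G$ is spanned by the $\eta$ directions. Then $Z=\{\partial_\eta h=0\}$ and $\partial_\eta^2h>0$, so $Z$ is locally a graph $\eta=\eta_0(\xi)$.

Let $P(x)$ be the orthogonal projector onto $\mathcal G(x)$, and consider the flow of $-P\nabla h$. It preserves leaves and satisfies $\dot h=-|P\nabla h|^2$. Since $\partial_\eta^2h>0$, each point of $Z$ has a neighbourhood from which the flow converges to $(\xi,\eta_0(\xi))$. By LaSalle's principle, every trajectory enters such a neighbourhood. The trajectory from $x$ therefore converges to a point $\zeta(x)\in Z$ on its own leaf.

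Near $x$, the map $\zeta$ is a finite-time flow followed by $(\xi,\eta)\mapsto(\xi,\eta_0(\xi))$. Hence it is a smooth submersion and is constant on leaves. It fixes $Z$, so each leaf meets $Z$ once and $Z=\zeta(\mathbb R^n)$ is connected. Minimality and (ii) follow because the flow strictly decreases $h$ outside $Z$. Part (iii) follows from the local normal form of a submersion and compactness. ∎

We call $H=h\circ\zeta$ the *floor* of the cost, and we put $a=D\zeta\,f$. For every input,

$$
\frac{d}{dt}\zeta(x)=a(x),\qquad \frac{d}{dt}H(x)=L_fH(x),\qquad y\ge H(x). \tag{2}
$$

Since $Z$ is transverse to the leaves, $h$ and $h|_Z$ have the same critical points. For a vector field $X$ in $\mathcal G$ we have $L_{[X,f]}\zeta=L_Xa$. Thus $[f,\mathcal G]\subset\mathcal G$ holds exactly when $a$ is constant on each leaf.

For a *ceiling* $c\in\mathbb R\cup\{\infty\}$, the benchmark is

$$
V_c(T)=\inf\{\,y(T):\ y(t)<c\ \text{on }[0,T]\,\},
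$$

where the infimum is over all inputs and $\inf\emptyset=\infty$. If $V_c(T)<\infty$, then $V_c(t)<c$ for all $t\le T$. A run is *$\delta$-optimal* if $y<c$ throughout and $y(T)\le V_c(T)+\delta$. The objective is to produce a $\delta$-optimal run without a model.

Below, $C$ denotes constants that may change between lines and do not depend on the discretization.

## 3. Dual-mode controller

### 3.1 Timescale transformation

Set $u_i=\pm\omega$ and let the other inputs be zero. In the timescale $\tau=\omega t$, the plant becomes

$$
\frac{dx}{d\tau}=\pm g_i(x)+\frac{f(x)}{\omega}.
$$

As $\omega\to\infty$, a pulse of duration $|v|/\omega$ realizes the flow $e^{vg_i}$ in vanishing time.

A *word* is a list $w=((i_1,v_1),\dots,(i_\ell,v_\ell))$ of such pulses, with *amplitudes* $v_j$. It acts by

$$
\Phi_w=e^{v_\ell g_{i_\ell}}\circ\cdots\circ e^{v_1g_{i_1}}.
$$

Its *path* from $p$ is the curve traced by these flows. A word can be *retraced* without a model, by reversing the order and signs of its pulses.

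Fix integers $\ell$ and $\bar q\ge q$. For $0<\rho\le1$, let $\mathcal W_\rho$ consist of the words of length $\ell$ with $|v_j|\le\ell$ whose amplitudes lie in $\ell^{-1}\mathbb Z$, except for at most $\bar q$ that lie in $\rho\mathbb Z$. Then $|\mathcal W_\rho|\le C\rho^{-\bar q}$.

**Lemma 2.** *Let Assumptions 1 and 2 hold and let $c_1<c_2<\infty$. For every sufficiently large $\ell$ there are $C,\rho_0>0$ with the following property. If $\rho\le\rho_0$, and $p,x\in\{h\le c_1\}$ lie on the same leaf, then some $w\in\mathcal W_\rho$ has its path from $p$ in $\{h<c_2\}$ and satisfies $|\Phi_w(p)-x|\le C\rho$.*

*Proof.* Fix $c'\in(c_1,c_2)$ and one such pair $(p,x)$. The set $U=\{\zeta=\zeta(p),\ h<c'\}$ is a connected manifold of dimension $q$.

Among words of any length whose path from $p$ lies in $U$, choose one at which the derivative of the endpoint with respect to the amplitudes has maximal rank $r$. The rank is constant nearby, so nearby endpoints form an $r$-dimensional submanifold. Appending a pulse of amplitude zero cannot raise the rank. Hence every $g_i$, and therefore every bracket, is tangent to this submanifold. It follows that $r=q$.

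The Chow–Rashevskii theorem states that the flows of a bracket-generating family join any two points of a connected manifold (Agrachev and Sachkov, 2004, Chapter 5). We can thus extend the word inside $U$ so that it ends at $x$. The rank is still $q$. Select $q$ amplitudes with independent partial derivatives.

Take a chart at $x$ whose first $d$ coordinates are coordinates of $\zeta$. If $(p',x')$ is near $(p,x)$ and $\zeta(p')=\zeta(x')$, the first $d$ equations of $\Phi_w(p')=x'$ hold automatically. The implicit function theorem solves the other $q$ equations for the selected amplitudes. It does so for all nearby values of the remaining amplitudes, and the path stays in $\{h<c'\}$.

The set of pairs is compact, so finitely many of these constructions cover it. For large $\ell$, round the unselected amplitudes to $\ell^{-1}\mathbb Z$, solve for the selected ones, and pad the word with zeros. Rounding the selected amplitudes to $\rho\mathbb Z$ then moves the path by at most $C\rho$. ∎

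### 3.2 Target controller

By (2), the input affects the floor only through the position of the state on its leaf. The target controller keeps the state where the floor falls fastest, and moves to $Z$ at the deadline. Under a ceiling $c_1$, this best rate is

$$
R(z)=\min\{L_fH(x):\ \zeta(x)=z,\ h(x)\le c_1\},\qquad z\in Z,\quad h(z)\le c_1.
$$

For $d=1$, even an approximate version of this rule keeps up with every trajectory.

**Lemma 3.** *Let Assumptions 1 and 2 hold with $d=1$. Let $c<c_1<\infty$, $V_c(T)<\infty$ and $A>0$. There is $B$ such that the following holds for all sufficiently small $\epsilon$. Suppose that $k\epsilon\le T$ and that $z_0=\zeta(x_0),z_1,\dots,z_k\in Z$ satisfy, for $j<k$,*

$$
h(z_j)\le c_1,\qquad |z_{j+1}-z_j|\le A\epsilon,\qquad h(z_{j+1})\le h(z_j)+\epsilon R(z_j)+A\epsilon^2. \tag{3}
$$

*Then $h(z_k)\le V_c(k\epsilon)+B\epsilon$.*

*Proof.* On the connected curve $Z$, the function $h$ is proper and its only critical point is a nondegenerate minimum. So there is a diffeomorphism $s:Z\to\mathbb R$ with $h=h^*+s^2$. Extend $s$ to $\mathbb R^n$ as $s\circ\zeta$ and put $\alpha=L_fs$. Then $L_fH=2s\alpha$. Also $\alpha(x^*)=0$, because $f(x^*)\in\mathcal G(x^*)$.

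We first show that there is $\delta_1>0$ such that

$$
R(z)\le L_fH(\bar x)+C\big(h(z)-H(\bar x)\big) \tag{4}
$$

whenever $h(\bar x)\le c$, $h(z)-H(\bar x)\le\delta_1$, and $\bar s=s(\bar x)$ lies between $0$ and $s=s(z)$.

By symmetry take $s\ge0$, and note that $(s-\bar s)^2\le s^2-\bar s^2\le\delta_1$. Let $\alpha_0$ be the minimum of $\alpha$ on $\{\zeta=z,\ h\le c_1\}$. For small $\delta_1$, Lemma 1(iii) gives $\alpha_0\le\alpha(\bar x)+C(s-\bar s)$. We also have $\alpha_0\le\alpha(z)\le Cs$. Therefore

$$
R(z)=2\bar s\alpha_0+2(s-\bar s)\alpha_0\le2\bar s\,\alpha(\bar x)+2C(s^2-\bar s^2),
$$

which is (4).

Now assume, again by symmetry, that $s(x_0)\ge0$. Take any trajectory $\bar x$ on $[0,k\epsilon]$ below the ceiling $c$. From the first time that $s(\bar x)$ vanishes, replace $\bar x$ by the constant $x^*$. This does not increase $\bar H(t)=H(\bar x(t))$, preserves $\dot{\bar H}=L_fH(\bar x)$, and makes $s(\bar x)\ge0$.

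Put $E_j=h(z_j)-\bar H(j\epsilon)$, and suppose that $s(z_j)\ge0$ and $E_j\le\delta_1/2$. If $\bar H>h(z_j)$ somewhere on $[j\epsilon,(j+1)\epsilon]$, then $E_{j+1}\le C\epsilon$, since $\bar H$ is Lipschitz. Otherwise (4) holds throughout this interval, and we integrate it and use (3). In both cases,

$$
E_{j+1}\le\max\{C\epsilon,\ (1+C\epsilon)E_j+C\epsilon^2\}. \tag{5}
$$

Since $E_0=0$, induction gives $E_j\le B\epsilon\le\delta_1/2$ until $s(z_j)$ first becomes negative.

If that happens, then $h(z_j)-h^*\le C\epsilon^2$ at that index. From there on, compare with $\bar x\equiv x^*$, for which (4) holds for either sign of $s$. Then (5) holds for $E_j=h(z_j)-h^*$, and so $h(z_k)\le h^*+B\epsilon$.

The constants do not depend on $\bar x$. Taking the infimum over trajectories proves the claim. ∎

### 3.3 Model-free design

The tuning parameters are a threshold $b$, the integers $\bar q,\ell,N$, and the pulse height $\omega$. Put

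$$
\epsilon=T/N,\qquad \nu=\epsilon^{\bar q+2}.
$$

The controller uses three operations.

- **Test of a word.** Sample $y$. Apply the word in steps of amplitude at most $\nu$, sampling after each step and stopping if a sample exceeds $b$. Retrace the steps made. The word *passes* if no sample exceeded $b$, and its *value* is then the last sample.
- **Reading.** Test every word of $\mathcal W_\nu$. The reading $\hat H$ is the least value among those that pass. To *recentre* is to take a reading and then apply a word that attains it.
- **Trial of a word.** Take a reading, apply the word, wait for a given duration with $u=0$, retrace the word, and take another reading. The *score* is the second reading minus the first.

The controller executes the following block $N$ times and then recentres once more.

**Mode 1.** Recentre.

**Mode 2.** Test every word of $\mathcal W_\epsilon$, and let $\mathcal A_0$ be the set that passes. In round $j=0,1,\dots$, give each word of $\mathcal A_j$ a trial of duration $2^j\nu$. Keep in $\mathcal A_{j+1}$ the words whose score is within $12\nu$ of the least score. End the block when its waiting times add up to $\epsilon$, shortening the last wait if needed.

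Ties are broken in a fixed order. If no word of a tested set passes, the controller sets $u=0$ for the remaining time.

Mode 1 drives $L_gh$ close to zero, like the proportional term of dual-mode ESC. Mode 2 leaves that set whenever doing so lowers the floor faster.

Only finitely many sequences of actions are possible. The sum of the absolute amplitudes used is therefore at most a number $\Lambda$ that is computable from the parameters and independent of $\omega$. To finish on time, all waits are multiplied by $1-\Lambda/(\omega T)$ when executed. Any time left at the end is spent with $u=0$.

## 4. Performance Analysis

We first study the *ideal loop*, in which words act instantly through $\Phi_w$ and waits have their nominal length. We then return to finite $\omega$.

### 4.1 The ideal loop

**Lemma 4.** *Let Assumptions 1 and 2 and condition (C) hold. Let $c<b<\infty$, $V_c(T)<\infty$ and $\bar q\ge q$. For every sufficiently large $\ell$ there is $C$ such that the following holds for all sufficiently large $N$. If each sample has error at most $2\nu$, the ideal loop satisfies $y\le b+C\epsilon$ throughout. After the recentring at time $k\epsilon$, for $0\le k\le N$, it satisfies $y\le V_c(k\epsilon)+C\epsilon$.*

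*Proof.* Fix $c<c_1<c_2<b$ and take $\ell$ as in Lemma 2. Multiply $f$ and the $g_i$ by a smooth cutoff that equals one on $\{h\le b+1\}$ and is supported in $\{h<b+2\}$. All flows are now complete, and words still preserve leaves. The maps $\Phi_w^{\pm1}$ have uniformly bounded derivatives, as do the maps of partial words. The bound $y\le b+C\epsilon$ will show that the cutoff is never active.

Let $p$ denote the state between operations. Tests do not change $p$. During the wait in a trial of $w$, define $p(t)=\Phi_w^{-1}(x(t))$. Then $|\dot p|\le C$ and

$$
\frac{d}{dt}H(p(t))=r_w(t),\qquad\text{where } r_w(t)=L_fH\big(\Phi_w(p(t))\big).
$$

We regard each $r_w$ as defined throughout Mode 2 of the current block. These functions are uniformly bounded and have a common Lipschitz constant $C_1$.

*Step 1: readings.* Suppose $h(p)\le c_1$. Every word ends on the leaf of $p$, where $h\ge H(p)$. By Lemma 2, some word of $\mathcal W_\nu$ passes and ends within $C\nu$ of $\zeta(p)$. The smooth function $h-H$ is nonnegative and vanishes on $Z$, so at this endpoint it is at most $C\nu^2\le\nu$. Hence

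$$
|\hat H-H(p)|\le3\nu,
$$

and recentring leads to a point with $h\le H(p)+5\nu$.

*Step 2: one block.* Suppose that block $k$ starts at a point $p$ with

$$
h(p)\le c_1,\qquad h(z_k)\le\tfrac12(c+c_1),\qquad\text{where } z_k=\zeta(p). \tag{6}
$$

After recentring, $h(p(t))\le h(z_k)+C\epsilon\le c_1$ for the whole block. Step 1 thus applies to every reading, and each score has error at most $6\nu$.

Tests stay below $b+C\nu$. Since $p$ moves by at most $C\epsilon$, the path from $p(t)$ of each word in $\mathcal A_0$ stays below $b+C\epsilon$. This gives the required bound on $y$ during the block.

Let round $j$ start at time $t_j$ and last $\Delta_j$. Put $\mu_j=\min_{w\in\mathcal A_j}r_w(t_j)$, attained at $w_j$. Lemma 2 gives

$$
\mu_0\le R(z_k)+C\epsilon.
$$

In a completed round, the score $S_w$ satisfies

$$
\left|\frac{S_w}{2^j\nu}-r_w(t_j)\right|\le6\cdot2^{-j}+C_1\Delta_j. \tag{7}
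$$

If $w_j$ is discarded, the word $w'$ with the least score has $S_{w'}<S_{w_j}-12\nu$. Then (7) gives $r_{w'}(t_j)\le\mu_j+2C_1\Delta_j$. So, whether or not $w_j$ survives, $\mu_{j+1}\le\mu_j+3C_1\Delta_j$. Summing gives $\mu_j\le\mu_0+3C_1\epsilon$.

A survivor $w$ of round $j$ has $S_w\le S_{w_j}+12\nu$. By (7) and the Lipschitz bound,

$$
r_w(t)\le\mu_0+6C_1\epsilon+24\cdot2^{-j}\quad\text{throughout the block.} \tag{8}
$$

Now integrate $\dot H-\mu_0-6C_1\epsilon$ over the block, word by word. A word whose last trial is in round $J\ge1$ survived round $J-1$, and its waits total at most $2^{J+1}\nu$. By (8), it contributes at most $96\nu$. A word tried only in round $0$ contributes at most $C\nu$. The sum is at most $C|\mathcal W_\epsilon|\nu\le C\epsilon^2$.

Thus (3) holds for block $k$, with a constant $A$ independent of $k$ and $N$.

*Step 3: induction.* Condition (6) holds for $k=0$. Suppose it holds up to block $k$. If $d=1$, Lemma 3 gives

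$$
h(z_{k+1})\le V_c((k+1)\epsilon)+B\epsilon. \tag{9}
$$

If $[f,\mathcal G]\subset\mathcal G$, which includes the case $d=0$, the first equation in (2) is an autonomous equation on $Z$. All trajectories then have the same floor, and (9) holds with $B=0$.

Since $V_c((k+1)\epsilon)<c$, condition (6) holds at index $k+1$ when $N$ is large. Inequality (9) and Step 1 give the bound after each recentring. ∎

### 4.2 The actual closed loop

**Theorem 1.** *Let Assumptions 1 and 2 and condition (C) hold. Let $c<b<\infty$, $V_c(T)<\infty$ and $\bar q\ge q$. There is $\ell_0$ such that, for each $\ell\ge\ell_0$, there are $C$ and $N_0$ with the following property. For $N\ge N_0$, for $\omega\ge\omega_0(\ell,N)$, and for all measurement errors of size at most $\nu=\epsilon^{\bar q+2}$, the controller of Section 3.3 gives*

$$
\max_{[0,T]}y\le b+C\epsilon,\qquad y(T)\le V_c(T)+C\epsilon. \tag{10}
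$$

*The constants do not depend on $x_0$. They depend on $f$ only through a bound on $|f|+|Df|$ over $\{h\le b+2\}$.*

*Consequently, let $\bar c\le\infty$ be any ceiling and let $\delta>0$. Take any finite family of $m$-input plants that satisfy Assumptions 1 and 2, condition (C) and $V_{\bar c}(T)<\infty$. Then one tuning is $\delta$-optimal, with ceiling $\bar c$, for the whole family.*

*Proof.* Keep the cutoff from Lemma 4, and fix one of the finitely many sequences of actions. By Gronwall's inequality, its execution at finite $\omega$ converges uniformly, action by action, to its ideal execution as $\omega\to\infty$. The final idle time is at most $\Lambda/\omega$. Choose $\omega_0$ so that, for every sequence, the two costs differ by at most $\nu$ at corresponding instants.

The samples received by the actual controller are then samples of the ideal execution with errors at most $2\nu$. By induction on the actions, the actual controller makes the same decisions as the ideal loop with those errors. Lemma 4 gives (10), and the cutoff is inactive.

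The objects $Z$, $\zeta$ and $H$, and the constants of Lemma 2, do not involve $f$ or $x_0$. All other estimates use only $h(x_0)<c$ and the stated bound on $f$.

For the last claim, choose for each plant a trajectory below $\bar c$ with terminal cost at most $V_{\bar c}(T)+\delta/2$. Choose $c<b<\bar c$ with $c$ above the maximal cost of all these trajectories. Then take $\bar q$, $\ell$, $N$ and $\omega$ large enough, in this order. ∎

**Remark 2.** If $V_c(T)=h^*$, then (10) gives $|x(T)-x^*|\le C\sqrt\epsilon$. Under the hypotheses of Theorem 1, practical prescribed-time convergence is therefore achieved for every deadline at which a model-based controller could achieve it. For $d=1$ and $\bar q=n-1$, the loss in (10) is $C\nu^{1/(n+1)}$.

## 5. Converse Results

In this section a *controller* is any causal rule that maps measurements and a random seed to inputs, and whose closed loops have unique solutions. In particular, if the input it generates on one plant would produce the same measurements on a second plant, it generates that input on the second plant too.

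### 5.1 Necessity of the criterion

Lemma 3 uses the order of the real line, where only one direction leads towards $x^*$. In higher dimension, a region of low cost can be hidden in any direction.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that (C) fails. There are an initial state $x_0$, a finite ceiling $c$ and $\gamma>0$ with the following property. For every sufficiently small $T$ there are two admissible costs $h_1,h_2$, both with $V_c(T)<\infty$, such that every controller fails to be $\gamma T$-optimal for one of them with probability at least $1/2$. This holds even if the controller knows $f$, $g$ and the pair of costs, and measures $x$ and $y$ exactly.*

*Proof.* We have $d\ge2$, and $a$ is nonconstant on some leaf. By Lemma 1(iii), it is also nonconstant on nearby leaves. Choose $x_0\in Z\setminus\{x^*\}$ and a finite $c$ such that $a$ is nonconstant on $U=\{\zeta=x_0,\ h<c\}$.

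Take a chart $\xi$ of $Z$, centred at $x_0$, in which $h=h(x_0)+\xi_1$. Express $a$ and $\zeta(x(t))$ in this chart. Choose a unit vector $e$ with

$$
\alpha_-:=\inf_U e\cdot a\ <\ \alpha_+:=\sup_U e\cdot a.
$$

After replacing $e$ by $-e$ if needed, $\alpha_+>0$. Fix $M>\sup_U|a|$, and fix $\lambda>0$ with

$$
(3+3M/\alpha_+)\lambda\le(\alpha_+-\alpha_-)/2.
$$

By Lemma 1(ii) and compactness, for small $T$ every trajectory in $\{h<c\}$ satisfies

$$
|\dot\xi|\le M,\qquad e\cdot\dot\xi\le\alpha_++\lambda. \tag{11}
$$

Choose $x_\pm\in U$ with $e\cdot a(x_+)>\alpha_+-\lambda$ and $e\cdot a(x_-)<\alpha_-+\lambda$.

*The two costs.* Let

$$
\Sigma=\{\xi\in\mathbb R^d:\ |\xi|\le M,\ e\cdot\xi\le\alpha_+-2\lambda\}.
$$

Since $d\ge2$, the complement of this compact convex set is connected. There is therefore a diffeomorphism $\theta_0$ of $\mathbb R^d$, compactly supported outside $\Sigma$, that sends $a(x_+)$ to $-2Me$.

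Since $SO(d)$ is connected, there is also a compactly supported diffeomorphism $\theta_1$ that agrees on $\{|\xi|\le2M\}$ with a rotation taking $e$ to the first basis vector. Put $\theta_2=\theta_1\circ\theta_0$. Define $H_i$ on $Z$ by

$$
H_i(\xi)=h(x_0)+T\,[\theta_i(\xi/T)]_1
$$

in the chart, and by $H_i=h$ elsewhere. Each $H_i$ is $h|_Z$ composed with a diffeomorphism supported within $O(T)$ of $x_0$. So $H_i-h=O(T)$, and $x^*$ is the only critical point of $H_i$. Moreover,

$$
H_1=h(x_0)+e\cdot\xi\ \text{ for }|\xi|\le2MT,\qquad H_2=H_1\ \text{ on }T\Sigma. \tag{12}
$$

Let $\chi$ be smooth, compactly supported in $\{h<c\}$, and equal to one on an open neighbourhood $O$ of $x_0$. Set

$$
h_i=h+\chi\cdot\big((H_i-h)\circ\zeta\big).
$$

On $O$, the perturbation is constant along leaves. On the part of its support outside $O$, the quantity $|P\nabla h|$ is bounded below independently of small $T$, while $|P\nabla(h_i-h)|=O(T)$. So the leafwise critical points and their Hessians are unchanged. Also $h_i|_Z=H_i$, and $h_i=h$ near $x^*$. For small $T$, both costs are thus admissible, with $\{h_i<c\}=\{h<c\}$ and $h_i\ge H_i\circ\zeta$.

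*The benchmarks.* An input can move quickly inside $U$ to $x_\pm$, wait, and move quickly to $Z$ just before $T$. By Lemma 1(ii) and the Chow–Rashevskii theorem, this can be done below the ceiling. The endpoint is arbitrarily close to a point of $Z$ with $\xi=Ta(x_\pm)+O(T^2)$. Using $x_-$ for $h_1$ and $x_+$ for $h_2$ gives

$$
V_c^{(1)}(T)\le h(x_0)+(\alpha_-+\lambda)T+O(T^2),\qquad V_c^{(2)}(T)\le h(x_0)-2MT+O(T^2).
$$

*The conflict.* Fix the seed and run the controller with cost $h_1$. If it violates the ceiling, it fails for $h_1$. Otherwise (11) holds, and there are two cases.

If $\xi(t)\in T\Sigma$ for all $t$, then $h_1=h_2$ along the trajectory, and the run with $h_2$ is identical. By (12), $y(T)\ge h(x_0)-MT$. The loss for $h_2$ is at least $MT-O(T^2)$.

Otherwise $e\cdot\xi(t)>(\alpha_+-2\lambda)T$ at some time $t$. By (11), $T-t\le3\lambda T/\alpha_+$. Hence

$$
y(T)\ge h(x_0)+(\alpha_+-2\lambda-3M\lambda/\alpha_+)T,
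$$

and the loss for $h_1$ is at least $(\alpha_+-\alpha_-)T/2-O(T^2)$.

Take $\gamma=(\alpha_+-\alpha_-)/3<M$. Every seed fails for at least one cost, so one cost is failed with probability at least $1/2$. ∎

Theorems 1 and 2 give the characterization.

**Corollary 1.** *Let $(f,g)$ have at least one admissible cost. Then (C) is equivalent to the following property: for every initial state, ceiling, deadline and $\delta>0$, and every finite set of admissible costs with $V_c(T)<\infty$, one controller is $\delta$-optimal for all of them.*

### 5.2 Repeated runs

The costs in Theorem 2 need not be convex, and the ceiling is finite. For suitable drifts, the obstruction persists with a known quadratic cost and no ceiling, even if the plant can be reset.

A *scheme with $K$ runs* starts each run at $x_0$, measures $y$ exactly, may abandon a run, and may use all earlier measurements. For the lower bounds we use the *quadratic setting*

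$$
x=(z,\eta)\in\mathbb R^d\times\mathbb R^m,\quad \dot\eta=u,\quad h=|x|^2,\quad x_0=(1,0,\dots,0),\quad T=2,
$$

in which only the drift of $z$ is unknown. Assumptions 1 and 2 hold whenever $f(0)=0$.

Fix smooth nonnegative functions $\varphi,\psi$, compactly supported in $(0,1)$, with $\int\varphi=1$ and $\psi\le\psi(1/2)=1$. Put

$$
\Gamma_N=\int_0^1\frac{\varphi(\sigma)}{N+\varphi(\sigma)}\,d\sigma=\frac{1+o(1)}{N}.
$$

**Theorem 3.** *(a) Let Assumptions 1 and 2 hold, with any $d$. Let $c<b<\infty$ and $V_c(T)<\infty$. For large $N$, an exhaustive search with at most $\exp(CN\log N)$ runs keeps $y\le b$ and ends with a run in which $y(T)\le V_c(T)+C/N$. The search and $C$ depend on $f$ only through the bound in Theorem 1.*

*(b) Consider the quadratic setting with $d\ge2$. There are $C,\gamma>0$ such that the following holds for large $N$. For every scheme with $K\le\frac12(N/64)^{N/4}$ runs, there is a smooth drift with $f(0)=0$ and $|Df|\le C$ for which, with probability at least $1/2$, every completed run has $y(T)\ge V_3(T)+\gamma/N$.*

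*Proof.* (a) Take $c<c_1<c_2<b$, $\bar q=n$, $\epsilon=T/N$, and $\ell$ as in Lemma 2. List all inputs made of $(n+1)N+1$ words from $\mathcal W_\epsilon$, separated by waits that are multiples of $T/N^2$ and sum to $T$. There are at most $\exp(CN\log N)$ of them. Run each with large $\omega$, abandon it if $y$ reaches $b$, and finally repeat the best completed run. As in Theorem 1, it suffices to find one good input in the ideal limit.

Let $\bar x$ be a trajectory below $c$ with terminal cost at most $V_c(T)+\epsilon$. By Carathéodory's theorem, the mean of $a(\bar x)$ over $[k\epsilon,(k+1)\epsilon]$ is a convex combination of $n+1$ values $a(\bar x(t_i))$, with each $t_i$ in that interval. Round the weights to multiples of $1/N$ with sum one.

Let $e_k=|\zeta(x)-\zeta(\bar x)|$ at time $k\epsilon$. For each $i$ in turn, Lemmas 1(iii) and 2 supply a word that moves the state to within $C(e_k+\epsilon)$ of $\bar x(t_i)$. Wait there for the corresponding fraction of $\epsilon$. While $e_k$ is small, the waits lie in $\{h\le c_1\}$ and the paths lie in $\{h<c_2\}$. By (2),

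$$
e_{k+1}\le e_k+C\epsilon(e_k+\epsilon).
$$

Since $e_0=0$, induction gives $e_k\le C\epsilon$. A last word moves the state to within $C\epsilon$ of $\zeta(x)$, where $h\le H(\bar x(T))+C\epsilon$.

(b) Let $\dot z=-z$, except in the first two coordinates. Write these as $z_1+iz_2=e^{-\sigma+i\vartheta}$, with $|\vartheta|\le\pi$. For a *key* $\kappa\in\{0,\dots,N-1\}^N$, let

$$
\dot\sigma=1+\frac1N\varphi(\sigma-1)\,\psi\big(N\vartheta-\tfrac12\big),\qquad
\dot\vartheta=\frac1N\sum_{j=0}^{N-1}\varphi(N\sigma-j)\,\psi(N\eta_1-\kappa_j).
$$

The perturbation of $\dot z=-z$ is smooth and is supported where $0<\sigma<2$. Its first derivatives are bounded independently of $N$ and $\kappa$.

For $t\le1$ we have $\sigma=t$, and for $t\ge1$ the angle $\vartheta$ is constant. Thus

$$
\vartheta(1)=\frac1{N^2}\sum_jp_j(\kappa_j),\qquad p_j(l)=N\int_0^1\varphi(Nt-j)\,\psi(N\eta_1(t)-l)\,dt.
$$

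Here $p_j(l)\ge0$ and $\sum_lp_j(l)\le1$.

An input that knows the key holds $\eta_1=(\kappa_j+\frac12)/N$ on the support of $\varphi(Nt-j)$, and returns $\eta$ to zero at the end. It keeps $y\le2$ and obtains $\vartheta(1)=1/N$. Then $\sigma(2)=2+\Gamma_N$, so

$$
V_3(2)\le e^{-4-2\Gamma_N}\le e^{-4}-\gamma/N.
$$

Say that an input *opens* $\kappa$ if $\sum_jp_j(\kappa_j)>N/2$. If it does not, then $\sigma=t$ throughout and $y=e^{-2t}+|\eta|^2$. This is the output of the unperturbed plant, and $y(2)\ge e^{-4}$.

Fix an input and draw $\kappa$ uniformly. Opening requires $p_j(\kappa_j)\ge1/4$ for at least $N/4$ indices. These events are independent, and each has probability at most $4/N$. The probability of opening is therefore at most

$$
2^N(4/N)^{N/4}=(64/N)^{N/4}.
$$

Now fix the seed and consider the $K$ inputs used on the unperturbed plant, extended by zero if abandoned. With probability at least $1/2$, none opens $\kappa$. The scheme then uses the same inputs on the plant with key $\kappa$. Averaging over seeds gives a fixed key with the stated property. ∎

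In the quadratic setting with $d\ge2$, $f(0)=0$ and a sufficiently large Lipschitz bound, the worst-case number of runs needed to come within $\delta$ of a finite $V_3(T)$ is therefore $\exp(\Theta(\delta^{-1}\log\delta^{-1}))$. For $d=1$, a single run suffices.

### 5.3 Measurement noise

**Theorem 4.** *Consider the quadratic setting with $d=1$, so that $n=m+1$. There are $C,\gamma>0$ such that the following holds for all small $\nu$. For every single-run controller that measures only $y$, there are a smooth drift with $f(0)=0$ and $|Df|\le C$, and causally chosen measurement errors of size at most $\nu$, for which*

$$
y(T)\ge V_{m+2}(T)+\gamma\,\nu^{1/(n+1)}
$$

*with probability at least $1/2$.*

*Proof.* Put $\varphi_0=\max\varphi$. After decreasing $\nu$ by at most a constant factor, we may assume $\nu=8\varphi_0N^{-(m+2)}$ for a large integer $N$.

Draw $\kappa_0,\dots,\kappa_{N-1}$ independently and uniformly from $\{0,\dots,N-1\}^m$. For $z=e^{-\sigma}>0$, let

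$$
\dot\sigma=1+\frac1N\sum_{j=0}^{N-1}\varphi(N\sigma-j)\prod_{i=1}^m\psi(N\eta_i-\kappa_{ji}).
$$

For $z\le0$, let $\dot z=-z$. These drifts are smooth and uniformly Lipschitz.

Let $t_j$ be the time at which $\sigma=j/N$. On $[t_j,t_{j+1}]$, define the nondecreasing gain

$$
G_j(t)=\sigma(t)-j/N-(t-t_j),
$$

and write $\bar G_j=G_j(t_{j+1})$. Then $\sigma(2)=2+\sum_j\bar G_j$ and $0\le\bar G_j\le\Gamma_N/N$. An input that knows the keys attains every upper bound with $y\le m+1$. Hence $V_{m+2}(2)\le e^{-4-2\Gamma_N}$.

On $[t_j,t_{j+1})$, let the sensor report $e^{-2(\sigma-G_j)}+|\eta|^2$ as long as $G_j<\nu/2$, and the true cost afterwards. The error is at most $\nu$.

Condition on the seed and on $\kappa_0,\dots,\kappa_{j-1}$. While $G_j<\nu/2$, the reports are those of the plant with the $j$th term deleted. During that time, $\eta$ follows a path $\eta^0$, defined on $[t_j,t_j+1/N]$, that does not depend on $\kappa_j$.

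Let $\theta(l)$ be the time that $\eta^0$ spends in the cube $(l+(0,1)^m)/N$. While $G_j<\nu/2$, we have $G_j\le\varphi_0\theta(\kappa_j)/N$. Therefore $\theta(\kappa_j)<4N^{-(m+1)}$ implies $\bar G_j<\nu/2$. Since $\sum_l\theta(l)\le1/N$, this condition holds for at least three quarters of the $N^m$ cubes. For large $N$,

$$
\mathbb E\,\bar G_j\le\frac{\Gamma_N}{4N}+\frac\nu2\le\frac{\Gamma_N}{3N}.
$$

By Markov's inequality, $\sum_j\bar G_j\le2\Gamma_N/3$ with probability at least $1/2$. On this event $y(2)\ge e^{-4-4\Gamma_N/3}$, so the loss is at least a constant times $1/N$. Averaging gives a fixed choice of keys. Finally, $1/N$ is a constant multiple of $\nu^{1/(n+1)}$. ∎

The exponent in Remark 2 is thus optimal over this class of drifts.

## 6. Examples

### 6.1 A planar nonlinear system

The first example of Waterman et al. (2024) is

$$
\dot x_1=-x_1+x_2^2,\qquad \dot x_2=-x_1+x_2+u,\qquad y=1+x_1^2+x_2^2.
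$$

Assumptions 1 and 2 hold, with $d=1$ and $H=1+x_1^2$.

Every input gives $x_1(T)\ge e^{-T}x_1(0)$. For $x_1(0)>0$, it follows that

$$
V_\infty(T)=1+e^{-2T}x_1(0)^2,
$$

which is approached by keeping $x_2$ near zero. The optimum $y=1$ cannot be reached. With the values $x_1(0)=1$ and $T=5$ used in that paper, the gap is $e^{-10}$.

For $x_1(0)<0$, holding $L_gh=2x_2$ at zero still leaves the gap $e^{-2T}x_1(0)^2$. However, holding $x_2^2=|x_1(0)|/(e^T-1)$ brings $x_1$ to zero at time $T$. Thus $V_\infty(T)=1$ for every $T>0$. The controller of Section 3.3 approaches the optimal value in both cases without being told which one applies.

### 6.2 Plants of higher order

For any $n\ge3$, take two inputs with

$$
g_1=\partial_{x_1},\qquad g_2=\sum_{j=2}^{n-1}x_1^{\,j-2}\,\partial_{x_j}.
$$

These fields and their brackets span the first $n-1$ coordinate directions, so $d=1$. Theorem 1 applies to every smooth drift and every smooth strongly convex cost whose minimizer is an equilibrium for some constant input.

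The single-input triple integrator with $h=|x|^2$ has $d=2$ and violates (C). It is controllable, yet Theorem 2 applies to it. Under a finite ceiling, controllability is therefore neither necessary nor sufficient for model-free optimality.

## 7. Conclusion

Under Assumptions 1 and 2, with unconstrained inputs, extremum seeking can match optimal control for all admissible costs, initial states, ceilings and deadlines exactly when the slow state is at most one-dimensional or is unaffected by the input. In those cases one dual-mode design suffices. With two slow states, exponentially many runs can be necessary.

The positive result is semi-global and practical. It concerns the cost at the deadline, and it uses large inputs and many samples. It does not cover saturated inputs or costs without an interior minimizer, such as that of the bioreactor in Waterman et al. (2024). A classification for those problems, and for $d\ge2$ with no ceiling, remains open.
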